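\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\KKT}{KKT}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}

\title{Optimal Condition-Number Dependence for Bilevel Optimization\\ Beyond Lower-Level Strong Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the lower level of a bilevel problem has several solutions, stationarity is commonly measured by KKT-type residuals. Under a global spectral-gap condition, the Newton-based GALET method of Dong, Yang, Yao and Zhang reduces the squared residuals to $\epsilon$ with $O(\kappa^4/\epsilon)$ gradients and Jacobian-vector products and $O(\kappa^5\epsilon^{-1}\log(\kappa/\epsilon))$ Hessian-vector products, where $\kappa$ is the condition number. We show that, for small $\epsilon$, the deterministic oracle complexity of this task is $\Theta(\kappa^2/\epsilon)$. Our method, tangent-based GALET, descends along the graph of the lower-level solution map. It takes $O(\kappa/\epsilon)$ outer iterations, $O(\kappa^2/\epsilon)$ products of either kind, and $O(1/\epsilon)$ upper-level gradients. It needs only the Polyak--{\L}ojasiewicz condition, so the lower level may be nonconvex, and it controls the full KKT residual. The matching lower bound holds for the original, weaker stationarity measure, even when the lower level is strongly convex.
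\end{abstract}

\section{Introduction}

Hyperparameter tuning, data reweighting and meta-learning all optimize one objective over the minimizers of another. The optimistic form of this bilevel problem is
\begin{equation}\label{eq:bo}
\min_{x\in\mathbb{R}^m,\;y\in Y^*(x)}f(x,y),\qquad Y^*(x):=\arg\min_{y\in\mathbb{R}^n}g(x,y),
\end{equation}
with upper-level (UL) objective $f$ and lower-level (LL) objective $g$. We study how its cost depends on the condition number $\kappa=L/\mu$, where $L$ bounds the smoothness constants and $\mu$ measures LL curvature. Throughout, $\epsilon$ bounds \emph{squared} residuals, and cited rates are converted to this convention.

For a strongly convex LL objective, one can descend on the hyper-objective $\Phi(x)=f(x,y^*(x))$ \cite{GW}. The best bound we know of for reaching $\|\nabla\Phi(x)\|^2\le\epsilon$ is $\widetilde O(\kappa^{7/2}/\epsilon)$ oracle calls; see Chen, Ji and Zhang \cite{CJZ}, who also prove a lower bound of $\Omega(\kappa^{5/2}/\epsilon)$ for that criterion.

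Without uniqueness the hypergradient may not exist. Under the Polyak--{\L}ojasiewicz (PL) condition, however, \eqref{eq:bo} is the same problem as
\begin{equation}\label{eq:boeq}
\min_{x,y}f(x,y)\qquad\text{s.t.}\qquad\nabla_2g(x,y)=0 .
\end{equation}
Liu et al.\ \cite{BAMM} measure progress by the KKT residual of \eqref{eq:boeq}. Xiao, Lu and Chen \cite{GALET} introduce a Hessian-weighted version of it and the method GALET. Their analysis assumes that the nonzero singular values of the LL Hessian are at least $\mu$ everywhere. For the same measure and spectral-gap condition, Dong, Yang, Yao and Zhang \cite[Theorem~3.1]{DYYZ} prove that their Newton-based GALET needs $O(\kappa^4/\epsilon)$ outer iterations, as many gradients and Jacobian-vector products (JVPs), and $O(\kappa^5\epsilon^{-1}\log(\kappa/\epsilon))$ Hessian-vector products (HVPs). In the strongly convex case, SGHA \cite{SGHA} works with the Lagrangian of \eqref{eq:boeq} and finds a small hypergradient in $O(\kappa^5/\epsilon)$ calls. Its passage from the Lagrangian gradient to the hypergradient costs a factor $\kappa^2$; discounting that factor still leaves $\kappa^3/\epsilon$.

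Treating $(x,y)$ as one variable links \eqref{eq:boeq} to constrained optimization. Alternating tangent steps with feasibility corrections goes back to Rosen \cite{Rosen}, and Sharifi et al.\ \cite{SGF} use a continuous-time version for bilevel problems with a strongly convex lower level. For \emph{linear} constraints, Chebyshev filtering and path-graph lower bounds give sharp condition-number dependence \cite{Scaman,SunHong}; see also \cite{LLX}. For nonlinear constraints and a nonsmooth regularizer, the method of Zuo et al.\ \cite{Zuo} takes $O(1/\epsilon)$ outer iterations and $\widetilde O(\epsilon^{-5/4})$ accelerated inner steps.

\subsection{Motivation and Contributions}

The lower bound of \cite{CJZ} concerns the hypergradient and does not apply to the residuals of \eqref{eq:boeq}. The following question therefore remains.
\begin{center}
\textit{Which power of $\kappa$ is necessary and sufficient for $\epsilon$-stationarity\\ when lower-level solutions may be nonunique?}
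\end{center}
We show that the answer is two. As in \cite{DYYZ}, problem constants other than $\kappa$ are held fixed when rates are compared.
\begin{enumerate}[label=(\roman*)]
\item We propose \emph{tangent-based GALET}. It finds an $\epsilon$-stationary point in the sense of \cite{GALET,DYYZ} with $O(\kappa/\epsilon)$ outer iterations and LL gradients, $O(\kappa^2/\epsilon)$ JVPs and HVPs, and $O(1/\epsilon)$ UL gradients (Theorem~\ref{thm:upper}). These bounds have no logarithmic factors.
\item The guarantee has weaker hypotheses than that of \cite{DYYZ}. The PL condition replaces the global spectral gap, and no bound on $\nabla_1f$ is needed. It also holds for the full KKT residual, which tests optimality of $f$ within $Y^*(x)$.
\item We prove that every deterministic method needs $\Omega(\kappa^2/\epsilon)$ oracle calls when $\epsilon$ is small relative to $1/\kappa$ (Theorem~\ref{thm:lower}). This holds for the weaker Hessian-weighted measure, under the spectral-gap condition and with $\nabla f$ bounded.
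\end{enumerate}

\subsection{Notation}

The subscripts $1$ and $2$ indicate derivatives in $x$ and $y$. We write $z=(x,y)$, $g^*(x):=\inf_yg(x,y)$, and
\[
c(z):=\nabla_2g(z),\quad H(z):=\nabla^2_{22}g(z),\quad J(z):=[\nabla^2_{21}g(z)\;\;H(z)],\quad\cM:=\{z:c(z)=0\}.
\]
Thus $J$ is the Jacobian of $c$, and a product with $J$ or $J^\top$ costs one JVP and one HVP. Vectors carry the Euclidean norm. Matrices and higher derivatives carry the operator norm, also in Lipschitz conditions; this is no more restrictive than using the Frobenius norm.

\subsection{Organization}

Section~\ref{sec:method} derives the method. Section~\ref{sec:analysis} states the upper and lower bounds, and Section~\ref{sec:conclude} lists open questions. All proofs are in the appendix.

\section{Tangent-Based Bilevel Optimization Beyond Strong Convexity}\label{sec:method}

\subsection{From Hypergradients to Tangent Steps}

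Both versions of GALET move $x$ along an estimated hypergradient and let $y$ follow. A unit change of $x$ can displace the LL solution by $\kappa$. As a result, the smoothness constant of the hyper-objective is bounded only by $O(\kappa^3)$ \cite{GW,CXZ}, and the UL steps must be short.

We measure steps in the joint variable $z$ instead. On $\cM$, the objective equals the Lagrangian $f-u^\top c$ for every $u$. If $\|u\|=O(\kappa)$, the Lagrangian is $O(\kappa)$-smooth. This suggests the following scheme, which should need only $O(\kappa/\epsilon)$ rounds.
\begin{description}
\item[(i) Multiplier step.] Choose $u$ to minimize the norm of $r=\nabla f-J^\top u$, so that $Jr=0$.
\item[(ii) Tangent step.] Move $z$ along $-r$ and add the Newton correction $-J^\dagger c$.
\end{description}
Two difficulties remain. Solving the linear systems accurately costs a logarithmic factor. Moreover, $J$ is rank deficient and its rank may jump off $\cM$, so a warm-started multiplier can drift in directions that $r$ does not detect. We handle both with one polynomial of degree $O(\kappa)$.

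\subsection{Tangent-Based GALET}

\begin{assumption}\label{asp:pl}
The value $g^*(x)$ is finite, and $\|\nabla_2g(x,y)\|^2\ge2\mu\,(g(x,y)-g^*(x))$ for all $x,y$.
\end{assumption}

The next lemma collects the geometry that we use. Part (a) is standard \cite{KNS}, and the eigenvalue bound in (b) appears in \cite[Lemma~F.6]{CXZ}.

\begin{lemma}\label{lem:geo}
Suppose Assumption~\ref{asp:pl} holds and $\nabla g$, $\nabla^2g$ are $L$-Lipschitz, with $\kappa=L/\mu\ge1$.
\begin{enumerate}[label=(\alph*)]
\item We have $\dist(y,Y^*(x))\le\|c(x,y)\|/\mu$. Gradient descent on $g(x,\cdot)$ with step $1/L$ converges to some $\hat y\in Y^*(x)$, and $\|y_t-\hat y\|\le2(1-1/\kappa)^{t/2}\|c(x,y_0)\|/\mu$.
\item If $\hat z\in\cM$, then $\Range J(\hat z)=\Range H(\hat z)$, and the nonzero singular values of both matrices are at least $\mu$.
\item If $\hat z\in\cM$ and $P$ is the orthogonal projector onto $\Range J(\hat z)^\top$, then $\dist(\hat z+e,\cM)\le\|Pe\|+\frac\kappa2\|e\|^2$ for all $e$.
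\end{enumerate}
\end{lemma}

\begin{remark}\label{rem:gap}
The hypotheses of \cite[Theorem~3.1]{DYYZ} imply Assumption~\ref{asp:pl} with constant $\mu/2$, and they force $g(x,\cdot)$ to be convex \cite[Lemma~1 and Remark~1]{DYYZ}. Assumption~\ref{asp:pl} also admits nonconvex objectives such as $(y-x)^2+3\sin^2(y-x)$ \cite{KNS}.
\end{remark}

\paragraph{Algorithm Design}
Let $M\ge1$ bound $\|\nabla_2f\|$. Set
\begin{equation}\label{eq:par}
\theta:=10^{-4},\qquad\delta:=\sqrt\epsilon,\qquad\lambda:=\frac{\theta^2\delta}{\kappa M},
\end{equation}
and let $N$ be the smallest odd integer with $N\ge\kappa/\theta$. With $T_i$ the Chebyshev polynomials, define
\begin{equation}\label{eq:filter}
q(t):=\frac1N\sum_{|i|\le(N-1)/2}T_{|i|}\Bigl(1-\frac{2t}{L^2}\Bigr),\qquad p(t):=\frac{1-q(t)}t,\qquad K:=p(J^\top J)J^\top .
\end{equation}
Since $q(0)=1$, the function $p$ is a polynomial. Applying $K$ or $K^\top$ takes at most $N$ products with $J$ or $J^\top$. The operator $K$ replaces $J^\dagger$ and has only constant relative accuracy.

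Algorithm~\ref{alg:main} keeps an upper bound $\rho$ on the residual. If a multiplier step halves this bound, the point stays where it is. Otherwise the residual must be nearly tangent, and the point moves. The last term of the multiplier update damps the undetected part of $u$ while barely changing the residual. The UL gradient is reused over many moves, in the spirit of gradient sliding \cite{Lan}.

\begin{algorithm}[ht]
\caption{Tangent-Based GALET}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $z^0=(x^0,y^0)$; accuracy $\epsilon$; constants $\mu,L,M$.
\STATE From $y^0$, run $\lceil2\kappa\log(2+200\|c(z^0)\|/(\mu\lambda))\rceil$ gradient steps of size $1/L$ on $g(x^0,\cdot)$ to obtain $y$.
\STATE Set $z=(x^0,y)$, $a=\nabla f(z)$, $u=0$ and $\rho=\max\{\|a\|,\delta\}$.
\WHILE{$\rho>\delta/2$}
\STATE Let $J=J(z)$ and define $K$ by \eqref{eq:filter}.
\STATE Update $u\leftarrow u+K^\top(a-J^\top u)-\frac{\rho}{M+\rho}(I-JK)u$, and then set $r=a-J^\top u$.
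\IF{$\|r\|\le\rho/2$}
\STATE Update $\rho\leftarrow\rho/2$.
\ELSE
\STATE \emph{Move:} update $z\leftarrow z-\lambda r/\|r\|-Kc(z)$ and $\rho\leftarrow2\rho$.
\STATE After every $\lfloor M/\mu\rfloor$-th move, update $a\leftarrow\nabla f(z)$.
\ENDIF
\ENDWHILE
\STATE \textbf{Return} $(z,u)$.
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:analysis}

The upper bound follows a point of $\cM$ that stays within $\lambda/100$ of the iterate. Each move lowers the value of $f$ at that point by at least $\lambda\delta/5$. The lower bound shows that both the number of moves and their cost are reflected in the worst case. Proofs are in Appendix~\ref{app}.

\subsection{Convergence Analysis of Tangent-Based GALET}

\begin{assumption}\label{asp:smooth}
\begin{enumerate}[label=(\alph*)]
\item The maps $\nabla f$, $\nabla g$ and $\nabla^2g$ are $L$-Lipschitz.
\item We have $\|\nabla_2f\|\le M$ everywhere, and $f^*:=\inf_{\cM}f>-\infty$.
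\end{enumerate}
\end{assumption}

We normalize so that $\mu\le1$ and $L,M\ge1$. The stationarity measure is that of \cite{GALET} and \cite[Definition~3.1]{DYYZ}.

\begin{definition}\label{def:stat}
A point $z$ is $\epsilon$-stationary if, for some $u$, each of the following is at most $\epsilon$ at $z$:
\[
\cR_x:=\|\nabla_1f-\nabla^2_{12}g\,u\|^2,\qquad\cR_u:=\|H(\nabla_2f-Hu)\|^2,\qquad\cR_y:=g-g^*.
\]
\end{definition}

The residual $\cR_u$ ignores the component of $\nabla_2f$ in $\ker H$. That component is included in the full residual of \cite{BAMM},
\[
\KKT(z,u):=\|\nabla f(z)-J(z)^\top u\|^2+\|c(z)\|^2,
\]
which satisfies $\cR_x\le\KKT$ and $\cR_u\le L^2\KKT$.

\begin{theorem}\label{thm:upper}
Suppose Assumptions~\ref{asp:pl} and \ref{asp:smooth} hold. For any $z^0$ and $0<\epsilon\le1$, put
\[
\Delta:=f(z^0)-f^*+\frac{2M\|c(z^0)\|}\mu,\qquad\Lambda:=\log\Bigl(2+\frac{\|\nabla f(z^0)\|+\kappa^2M\|c(z^0)\|}{\sqrt\epsilon}\Bigr).
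\]
Algorithm~\ref{alg:main} returns $(z,u)$ with $\KKT(z,u)\le\epsilon$ and $\cR_y\le\epsilon$. With absolute implied constants, it uses
\begin{itemize}
\item $O(1+L\Delta/\epsilon)$ evaluations of $\nabla f$;
\item $O(\kappa M\Delta/\epsilon+\Lambda)$ outer iterations and $O(\kappa M\Delta/\epsilon+\kappa\Lambda)$ evaluations of $\nabla_2g$;
\item $O(\kappa^2M\Delta/\epsilon+\kappa\Lambda)$ JVPs and HVPs.
\end{itemize}
When run with accuracy $\epsilon/L^2$, it returns an $\epsilon$-stationary point.
\end{theorem}

\begin{remark}
In \cite[Theorem~3.1]{DYYZ}, the gradient of $f$ is bounded and $\|c(z^0)\|\le\mu^2/L$. Then $\Delta=O(1)$ and $\Lambda=O(\log(2/\epsilon))$. By Remark~\ref{rem:gap}, the hypotheses of that theorem therefore give $O(\kappa/\epsilon)$ outer iterations and $O(\kappa^2/\epsilon)$ oracle calls in total, including initialization.
\end{remark}

\begin{remark}
The residuals above control a hypergradient only up to powers of $\kappa$; see \cite[Theorem~2]{SGHA}. Theorem~\ref{thm:upper} thus does not conflict with the lower bound of \cite{CJZ}, and we claim no improvement for the criterion $\|\nabla\Phi\|^2\le\epsilon$.
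\end{remark}

\subsection{Optimality of Tangent-Based GALET}

An \emph{oracle call} at a point $z$ with a direction $d$ returns $f(z)$, $g(z)$, $\nabla f(z)$, $\nabla g(z)$ and $\nabla^2g(z)d$. One call therefore covers any gradient, JVP or HVP. A deterministic algorithm chooses each call, and its output, as an arbitrary function of the earlier answers.

\begin{theorem}\label{thm:lower}
There are absolute constants $L_0\ge1$ and $c_0>0$ with the following property. Let $0<\mu\le c_0$, $0<\epsilon\le\mu^{20}$ and $\kappa=L_0/\mu$, and let $m,n$ be sufficiently large. For every deterministic algorithm that makes at most $c_0\kappa^2/\epsilon$ oracle calls, there are $f,g$ such that
\begin{enumerate}[label=(\alph*)]
\item $H\succeq\mu I$ and $\|\nabla f\|\le2$ everywhere, and $\nabla f$, $\nabla g$, $\nabla^2g$ are $L_0$-Lipschitz;
\item $c(0)=0$ and $f(0)-f^*\le1$;
\item the output of the algorithm is not $\epsilon$-stationary.
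\end{enumerate}
The statement remains true if $H$ is instead required to be singular, with all nonzero eigenvalues at least $\mu$.
\end{theorem}

The proof uses the zero-chain method of Carmon et al.\ \cite{CDHS}. It forces $\Omega(\kappa/\epsilon)$ stages, and in each stage information must cross a path of length $\Omega(\kappa)$, as in \cite{Scaman,SunHong,LLX}. Two obstacles prevent a direct use of those constructions. First, the hard function must be a partial derivative of an objective $g$ with a Lipschitz Hessian. We achieve this by building it scale by scale on a binary tree. Second, the tolerances on $\cR_u$ and $\cR_y$ let the two ends of a path disagree substantially. We add terms that keep a nonzero slope despite this disagreement.

Table~\ref{tab:com} compares the bounds for Definition~\ref{def:stat}.

\begin{table}[ht]
\centering\small
\setlength{\tabcolsep}{4pt}
\begin{tabular}{@{}lcccc@{}}
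\toprule
Method & LL condition & UL gradients & Gradients/JVPs & HVPs\\
\midrule
GALET \cite{GALET} & spectral gap & $O(\kappa^6/\epsilon)$ & $O(\kappa^6/\epsilon)$ & $\widetilde O(\kappa^8/\epsilon)$\\
Newton-based GALET \cite{DYYZ} & spectral gap & $O(\kappa^4/\epsilon)$ & $O(\kappa^4/\epsilon)$ & $\widetilde O(\kappa^5/\epsilon)$\\
Tangent-based GALET & PL & $O(1/\epsilon)$ & $O(\kappa^2/\epsilon)$ & $O(\kappa^2/\epsilon)$\\
\midrule
Any deterministic method & spectral gap & \multicolumn{3}{c}{$\Omega(\kappa^2/\epsilon)$ calls in total}\\
\bottomrule
\end{tabular}
\caption{Cost of an $\epsilon$-stationary point. Here $\widetilde O$ hides a factor $\log(\kappa/\epsilon)$. The first row is derived in \cite{DYYZ}.}\label{tab:com}
\end{table}

\section{Concluding Remarks}\label{sec:conclude}

For small $\epsilon$, the deterministic complexity of $\epsilon$-stationarity is $\Theta(\kappa^2/\epsilon)$. This is so whether the lower level is strongly convex, has a spectral gap, or satisfies only the PL condition. Nonunique LL solutions therefore do not increase the order of the worst-case cost.

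Our lower bound leaves open randomized algorithms, moderate accuracies, and the smaller class in which $\nabla^2g$ is Lipschitz in the Frobenius norm. We have not optimized the constants or the exponent in $\epsilon\le\mu^{20}$, and we have not tested the method numerically. The merely convex setting of \cite[Theorem~3.2]{DYYZ} is not treated here.

\appendix
\section{Proofs of Main Results and Auxiliary Lemmas}\label{app}

\subsection{Convergence Analysis of Tangent-Based GALET}

\begin{proof}[Proof of Lemma~\ref{lem:geo}]
(a) Run gradient descent with step $h\le1/L$, and let $\gamma_t=g(x,y_t)-g^*(x)$. Smoothness gives $\gamma_t-\gamma_{t+1}\ge h(1-Lh/2)\|c(x,y_t)\|^2$. With the PL inequality, this yields
\[
\sqrt{\gamma_t}-\sqrt{\gamma_{t+1}}\ge(1-Lh/2)\sqrt{\mu/2}\,\|y_{t+1}-y_t\|.
\]
Hence $y_t$ converges to some $\hat y\in Y^*(x)$, and $\|y_t-\hat y\|\le\sqrt{2\gamma_t/\mu}/(1-Lh/2)$. Also $\sqrt{2\gamma_0/\mu}\le\|c(x,y_0)\|/\mu$. Letting $h\to0$ proves the error bound. For $h=1/L$ we have $\gamma_t\le(1-1/\kappa)^t\gamma_0$, which proves the rate.

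(b) Write $\hat z=(\hat x,\hat y)$, $\hat H=H(\hat z)\succeq0$ and $\hat J=J(\hat z)$. Let $\hat Hv=hv$ with $h>0$ and $\|v\|=1$. By (a), as $t\downarrow0$ there are $y_t\in Y^*(\hat x)$ with $\|y_t-\hat y-tv\|\le th/\mu+o(t)$. Expanding $c(\hat x,y_t)=0$ gives $\hat H(y_t-\hat y)=o(t)$, so $\langle v,y_t-\hat y\rangle=o(t)$. Thus $t\le th/\mu+o(t)$, and $h\ge\mu$.

For any $d$, part (a) also gives $y_t\in Y^*(\hat x+td)$ with $y_t-\hat y=O(t)$. Then $t\nabla^2_{21}g(\hat z)d+\hat H(y_t-\hat y)=o(t)$, so $\nabla_{21}^2g(\hat z)d\in\Range\hat H$. The two ranges therefore agree, and $\hat J\hat J^\top\succeq\hat H^2$ finishes the proof of (b).

(c) Since $\hat J(I-P)=0$, we have $\|c(\hat z+(I-P)e)\|\le L\|e\|^2/2$. Apply (a) and the triangle inequality.
\end{proof}

By \eqref{eq:par}, $L\lambda=\theta^2\mu\delta/M\le\theta^2\mu$ and $\kappa\lambda\le\theta^2$.

\begin{lemma}\label{lem:filter}
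Let $\hat z\in\cM$ and $\|z-\hat z\|\le\lambda/100$. Let $P$ be as in Lemma~\ref{lem:geo}, and put $J=J(z)$ and $R=I-KJ$. Then $R$ and $JK$ are symmetric, $J^\top(I-JK)=RJ^\top$, and
\[
\|R\|\le1,\qquad\|JK\|\le2,\qquad\|JR\|\le\theta\mu,\qquad\|PR\|\le2\theta,\qquad\|K\|\le3/\mu .
\]
\end{lemma}

\begin{proof}
The algebraic claims follow from $R=q(J^\top J)$ and $I-JK=q(JJ^\top)$. For $s=L\sin\varphi\in(0,L]$,
\[
q(s^2)=\frac1N\sum_{|i|\le(N-1)/2}\cos2i\varphi=\frac{\sin N\varphi}{N\sin\varphi}.
\]
Hence $|q(s^2)|\le1$ and $|sq(s^2)|\le L/N\le\theta\mu$, which gives the first three bounds. By Lemma~\ref{lem:geo}(b), $\mu\|PR\|\le\|J(\hat z)R\|\le\theta\mu+L\lambda\le2\theta\mu$.

By Weyl's inequality, each positive singular value $s$ of $J$ satisfies $s\ge(1-\theta^2)\mu$ or $s\le\theta^2\mu/100$. The corresponding singular value of $K$ is $(1-q(s^2))/s$. In the first case it is at most $2/s\le3/\mu$. In the second case we use $1-\cos2i\varphi\le2i^2\sin^2\varphi$ and $N\le3\kappa/\theta$ to bound it by $N^2s/(2L^2)\le1/\mu$.
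\end{proof}

\begin{lemma}\label{lem:inv}
Suppose that at the start of an outer iteration all earlier moves had length at most $2\lambda$, and that for some $\hat z\in\cM$,
\begin{equation}\label{eq:inv}
\|z-\hat z\|\le\lambda/100,\qquad\|a-J(z)^\top u\|\le\rho,\qquad\mu\|u\|\le16(M+\rho).
\end{equation}
Then the same holds after the iteration, with a point $\hat z^+\in\cM$. If no move occurs, then $\hat z^+=\hat z$. Otherwise $f(\hat z^+)\le f(\hat z)-\lambda\delta/5$.
\end{lemma}

\begin{proof}
A superscript $+$ marks updated values. Put $r=a-J^\top u$, $r^+=a-J^\top u^+$ and $\omega=\rho/(M+\rho)$. Since $\delta<2\rho$ and $\delta\le1\le M$, \eqref{eq:inv} gives
\begin{equation}\label{eq:small}
L\lambda(1+\|u\|)\le\theta^2\delta+16\theta^2(\delta+\rho)\le50\theta^2\rho .
\end{equation}

\emph{Multiplier update.} By Lemma~\ref{lem:filter},
\begin{equation}\label{eq:rplus}
r^+=Rr+\omega RJ^\top u,\qquad\|\omega RJ^\top u\|\le\theta\omega\mu\|u\|\le16\theta\rho .
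\end{equation}
Write $u=u_0+u_1$ with $u_0\in\ker H(\hat z)=\ker J(\hat z)^\top$ and $u_1\in\Range H(\hat z)$. The vector $H(z)u$ is the $y$-part of $a-r$, and $a$ is a gradient of $f$. Therefore
\[
\mu\|u_1\|\le\|H(\hat z)u\|\le M+\rho+L\lambda\|u\|.
\]
Also $\mu\|JKu_0\|=\mu\|K^\top J^\top u_0\|\le3L\lambda\|u\|$. With \eqref{eq:small}, these bounds give $\mu\|JKu\|\le3(M+\rho)$. Since $u^+=(1-\omega)u+\omega JKu+K^\top r$, we obtain
\[
\mu\|u^+\|\le16M+3\rho+3\rho\le16(M+\rho/2).
\]
So the last condition of \eqref{eq:inv} persists in both branches, and \eqref{eq:small} also holds for $u^+$. This proves the lemma when no move occurs.

\emph{Distance to $\cM$ after a move.} Now $\|r^+\|>\rho/2$. Let $d=r^+/\|r^+\|$. By \eqref{eq:rplus} and Lemma~\ref{lem:filter}, $\|Pd\|\le36\theta$. Put $e=z-\hat z$ and $\zeta=K(c(z)-Je)$. Then $\|\zeta\|\le\frac32\kappa\|e\|^2\le\theta^2\lambda$, and
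\[
z^+-\hat z=-\lambda d+Re-\zeta .
\]
Thus $\|z^+-\hat z\|\le1.02\lambda$, $\|z^+-z\|\le1.03\lambda$ and $\|P(z^+-\hat z)\|\le37\theta\lambda$. Lemma~\ref{lem:geo}(c) gives $\hat z^+\in\cM$ with $\|z^+-\hat z^+\|\le38\theta\lambda\le\lambda/100$. In particular,
\begin{equation}\label{eq:shadow}
\|\hat z^+-\hat z+\lambda d\|\le0.03\lambda .
\end{equation}

\emph{Residual and descent.} At most $M/\mu$ moves separate two evaluations of $\nabla f$. Hence $\|a-\nabla f(z)\|$ and $\|a^+-a\|$ are both at most $2L\lambda M/\mu=2\theta^2\delta\le4\theta^2\rho$. By \eqref{eq:small} and \eqref{eq:rplus},
\[
\|a^+-J(z^+)^\top u^+\|\le(1+16\theta)\rho+104\theta^2\rho\le2\rho,
\]
which completes \eqref{eq:inv}. The function $\mathcal L=f-(u^+)^\top c$ equals $f$ on $\cM$ and has an $L(1+\|u^+\|)$-Lipschitz gradient. The segment $[\hat z,\hat z^+]$ lies within $2\lambda$ of $z$, so $\|\nabla\mathcal L-r^+\|\le104\theta^2\rho$ on it. With \eqref{eq:shadow},
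\[
f(\hat z^+)-f(\hat z)\le-0.97\lambda\|r^+\|+108\theta^2\lambda\rho\le-0.4\lambda\rho\le-\lambda\delta/5.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The initialization takes $O(\kappa\Lambda)$ LL gradients. By Lemma~\ref{lem:geo}(a), it establishes \eqref{eq:inv} with a point $\hat z=(x^0,\hat y)$ satisfying $\|\hat y-y^0\|\le2\|c(z^0)\|/\mu$. Hence $f(\hat z)-f^*\le\Delta$. The initial value $\rho_0$ of $\rho$ is at most $\delta+\|\nabla f(z^0)\|+4\kappa\|c(z^0)\|$.

By Lemma~\ref{lem:inv}, the number of moves is at most $5\Delta/(\lambda\delta)=5\kappa M\Delta/(\theta^2\epsilon)$. Since $\rho>\delta/4$ throughout, the number of halvings exceeds the number of moves by at most $\log_2(4\rho_0/\delta)=O(\Lambda)$. Each iteration uses $O(\kappa)$ products and at most one LL gradient. One UL gradient serves $\lfloor M/\mu\rfloor\ge M/(2\mu)$ moves. This gives all the counts.

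At termination, $\|\nabla f(z)-J(z)^\top u\|\le\delta/2+2\theta^2\delta$ and $\|c(z)\|\le L\lambda\le\theta^2\mu\delta$. Therefore $\KKT(z,u)\le\epsilon$ and $\cR_y\le\|c(z)\|^2/(2\mu)\le\epsilon$. The last claim follows from $\cR_x\le\KKT$ and $\cR_u\le L^2\KKT$.
\end{proof}

\subsection{Construction of the Hard Function}\label{app:hard}

From here on, the symbols of Algorithm~\ref{alg:main} are no longer in use and some are reassigned. The letter $C$ denotes absolute constants. Fix smooth functions $\chi,\alpha,\beta,\gamma$ on $\mathbb R$ as follows.
\begin{itemize}
\item $\chi$ is nonincreasing, equals $1$ on $(-\infty,1]$ and equals $0$ on $[2,\infty)$. We put $\alpha:=1-\chi$.
\item $\beta$ and $\gamma$ are odd, nondecreasing, and constant on $[4,\infty)$.
\item $\beta(t)=t$ on $[-3,3]$, and $|\beta|\le4$.
\item $\gamma=0$ on $[-\frac12,\frac12]$, and $\gamma'\ge1$ on $[1,2]$.
\end{itemize}

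\paragraph{The tree}
Let $N\ge2$ be a power of two, and put $T=N^{10}$ and $R=N^2$. Consider the complete binary tree with leaves $1,\dots,T$, and identify each node $I$ with its interval of leaves. An internal node has left child $I^-$ and right child $I^+$. The parent of $I$ is $I'$. Nodes of size $R$ are called \emph{blocks}.

Each leaf $v$ has two variables $a_v,b_v$, which will be the two ends of a path. Each node has a variable $w_I$, which signals that its subtree is finished. Put $\sigma_I=|I|^{9/10}$ and $\bar w_I=w_I/\sigma_I$, and define weights by
\[
P_{\rm root}=1,\qquad P_{I^-}=P_I\,\chi(\bar w_{I^-}),\qquad P_{I^+}=P_I\,\alpha(\bar w_{I^-}).
\]
The weights at each level sum to one. We order the variables recursively. A leaf lists $a_v,b_v,w_v$. An internal node lists the variables of $I^-$, then those of $I^+$, then $w_I$.

\paragraph{Tail sums}
For a leaf $v$ in a block $B$, let $\|a\|_v^2=\sum_{i\in B,\,i\ge v}a_i^2$. For $l\in B$ and real $\vartheta\ge1$, define
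\[
Q_{l,\vartheta}(a):=\sum_{v\in B,\,v\ge l}a_v\,\chi\Bigl(\frac{\|a\|_v^2}{v-l+\vartheta}\Bigr).
\]
Smooth cutoffs of tail norms were used to detect progress by Arjevani et al.\ \cite{Arj}. Here the threshold grows with $v$, so that only one scale is active at each point.

\begin{lemma}\label{lem:tail}
For $l,l'\in B$ and $\vartheta,\vartheta'\ge1$,
\[
\|\nabla^2Q_{l,\vartheta}\|\le C,\qquad\|\nabla^3Q_{l,\vartheta}\|\le C\vartheta^{-1/2},\qquad|Q_{l,\vartheta}-Q_{l',\vartheta'}|\le C(\vartheta+\vartheta'+|l-l'|).
\]
Moreover, $|Q_{\min B,R}|\le2R$.
\end{lemma}

\begin{proof}
Let $\vartheta_v=v-l+\vartheta$ and $A=\{v\in B:v\ge l,\ \vartheta_v\le\|a\|_v^2\le2\vartheta_v\}$. Near $(a,\vartheta)$, each summand with $v\notin A$ equals $a_v$ or $0$. If $A$ is nonempty, let $v_0=\min A$ and $\bar\vartheta=\vartheta_{v_0}\ge\vartheta$. For $v\in A$,
\[
\bar\vartheta\le\vartheta_v\le\|a\|_v^2\le\|a\|_{v_0}^2\le2\bar\vartheta .
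\]
Hence $|A|\le2\bar\vartheta$, $\sum_A|a_v|\le2\bar\vartheta$, and $\sum_A|d_v|\le(2\bar\vartheta)^{1/2}$ for every unit vector $d$. For $v\in A$, the cutoff factor has $k$-th derivative in $a$ at most $C\bar\vartheta^{-k/2}$, and derivative in $\vartheta$ at most $C/\bar\vartheta$. Leibniz's rule gives $\|\nabla^kQ_{l,\vartheta}\|\le C\bar\vartheta^{1-k/2}$ for $k=2,3$, and $|\partial_\vartheta Q_{l,\vartheta}|\le C$.

Among the first $i$ summands, the nonzero ones satisfy $\sum a_v^2\le2(i+\vartheta)$. Their sum is thus at most $\sqrt{2i(i+\vartheta)}$ in absolute value. Taking $i=\vartheta=R$ gives the last claim. For $i=l'-l\ge0$, this sum equals $Q_{l,\vartheta}-Q_{l',\vartheta+i}$. The bound on $\partial_\vartheta Q$ then gives the third claim.
\end{proof}

For a node $I$ contained in a block $B$, define
\[
\Gamma_I(a):=\sum_{v\in B}a_v-Q_{\min I,|I|}(a),\qquad E_I:=\Gamma_I(a)-\Gamma_I(b).
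\]
Put $\tilde E_I=E_I-E_{I'}$ if $|I|<R$, $\tilde E_I=2R\beta(E_I/(2R))$ if $|I|=R$, and $\tilde E_I=0$ if $|I|>R$. Then
\begin{equation}\label{eq:E}
\|\nabla^k\tilde E_I\|\le C|I|^{1-k/2}\qquad(0\le k\le3).
\end{equation}
For $|I|<R$ and $k\ne1$, this is Lemma~\ref{lem:tail}. The case $k=1$ follows from the general inequality $\|\nabla F\|^2\le4\sup|F|\sup\|\nabla^2F\|$. For a block $B$, the same inequality applied to $Q_{\min B,R}$ gives $\|\nabla E_B\|\le C\sqrt R$, and the chain rule gives \eqref{eq:E}.

\paragraph{The function}
With $C_1=4\max\alpha'$, define for internal nodes $I$ and leaves $v$
\begin{align*}
Z_I&:=\sigma_I\bigl[\gamma(\bar w_{I^-})+\gamma(\bar w_{I^+})+\alpha(\bar w_{I^+})\,(4+\beta(\bar w_I))\bigr],\\
Z_v&:=a_v\chi(\|a\|_v^2)-b_v\chi(\|b\|_v^2)+\beta(b_v)+C_1\gamma(b_v)+\alpha(|b_v|)\beta(w_v).
\end{align*}
For every node, $Z_I$ is nondecreasing in each coordinate of $w$, and $\|\nabla^kZ_I\|\le C\sigma_I^{1-k}$ for $0\le k\le3$.

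Let $I(v)$ be the smallest node containing $v$ and $v+1$. Define heights by $h_1=0$ and
\[
h_{v+1}-h_v=C_2\bigl(\sigma_{I(v)}+R\,\mathbf 1\{R\text{ divides }v\}\bigr).
\]
Put $U_I=Z_I+\tilde E_I+h_{\min I}-h_{\min I'}$, omitting the heights at the root. Finally, set
\[
\phi_j:=\sum_{|I|=2^j}P_IU_I,\qquad\phi:=\sum_j\phi_j=\sum_{v=1}^TP_vV_v,
\]
where, for $v$ in the block $B$,
\begin{equation}\label{eq:V}
V_v:=\sum_{I\ni v}U_I=h_v+\sum_{I\ni v}Z_I+E_v+(\tilde E_B-E_B).
\end{equation}
When $v$ is replaced by $v+1$, the sum of the $Z_I$ changes by at most $C\sigma_{I(v)}$. By Lemma~\ref{lem:tail}, the quantity $E_v-E_B+\tilde E_B$ changes by at most $C$ within a block, and it is always bounded by $CR$. We can therefore fix an absolute constant $C_2$ such that
\begin{equation}\label{eq:mono}
V_1\le V_2\le\dots\le V_T\qquad\text{everywhere}.
\end{equation}

\begin{lemma}[Slope]\label{lem:slope}
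All partial derivatives of $\phi$ in $w$ are nonnegative. Suppose that $w_{\rm root}=0$, that $\bar w_I\ge-3$ for all $I$, and that $\|a-b\|\le2N$. Then one of the following holds:
\begin{enumerate}[label=(\roman*)]
\item some node $K$ has $\bar w_K\le2$ and $\partial_{w_K}\phi\ge1$;
\item some leaf $v$ has $(\partial_{a_v}+\partial_{b_v})\phi\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The weights depend on $w_K$ only if $K=I^-$ for some $I$. In that case $\sum_v(\partial_{w_K}P_v)V_v$ equals $P_I\alpha'(\bar w_K)/\sigma_K$ times a weighted mean of $V_v$ over $I^+$ minus a weighted mean over $I^-$. By \eqref{eq:mono}, this is nonnegative. Hence, for all nodes $I$ and $K$,
\begin{equation}\label{eq:dom}
\partial_{w_K}\phi\ge P_I\,\partial_{w_K}Z_I\ge0 .
\end{equation}
Let $I$ be a smallest node with $P_I=1$ and $\bar w_I\le1$. One exists, because the root qualifies.

Suppose $I$ is internal. If a child $K$ has $\bar w_K\in[1,2]$, then $\partial_{w_K}Z_I\ge\sigma_I/\sigma_K\ge1$, and (i) holds. Assume otherwise. Minimality excludes $\bar w_{I^-}\le1$, so $\bar w_{I^-}>2$ and $P_{I^+}=1$. Minimality then gives $\bar w_{I^+}>2$. Thus $\partial_{w_I}Z_I=\beta'(\bar w_I)=1$, and (i) holds by \eqref{eq:dom}.

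Suppose $I$ is a leaf $v$ in a block $B$. If $|b_v|\ge2$, then $\partial_{w_v}Z_v=1$, and (i) holds. Let $|b_v|<2$. Since $P_v=1$, we have $\phi=V_v$ as functions of $(a,b)$. By Lemma~\ref{lem:tail}, $|E_B|\le\sqrt R\,\|a-b\|+4R\le6R$, so the gradient of $\tilde E_B-E_B$ vanishes. The rest of \eqref{eq:V} depends on $(a_v,b_v)$ only through
\[
a_v-b_v+\beta(b_v)+C_1\gamma(b_v)+\alpha(|b_v|)\beta(w_v).
\]
Its derivative along $(1,1)$ is at least $1+C_1\gamma'(b_v)-4\alpha'(|b_v|)\ge1$. This proves (ii).
\end{proof}

\begin{lemma}[Zero chain]\label{lem:zero}
Let $\zeta\ne a_1$ be one of the variables. Suppose that $\zeta$ and all later variables vanish. Unless $\zeta$ is one of the $b_v$, suppose that its predecessor also vanishes. Then $\partial_\zeta\phi_j=0$ for every $j$.
\end{lemma}

\begin{proof}
Since $\chi$ is constant near $0$, we have $\partial_\zeta P_I=0$. It suffices to show that $\partial_\zeta U_I=0$ whenever $P_I\ne0$. Let $l=\min I$. If $l>1$, the predecessor of $a_l$ is a variable $w_K$ for which $\alpha(\bar w_K)$ is a factor of $P_I$, so $w_K\neq0$. In all cases, therefore, $\zeta$ comes strictly after $a_l$.

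If $i\ge l$ and $\|a\|_i=0$, then $\partial_{a_i}\Gamma_I(a)=\partial_{a_i}\Gamma_{I'}(a)=0$ whenever these functions are defined. The same is true for $b$, so $\partial_\zeta\tilde E_I=0$.

For internal $I$, the derivative of $Z_I$ in $w_{I^\pm}$ vanishes when that variable is zero, and its derivative in $w_I$ vanishes when $w_{I^+}=0$. For the leaf $I=\{l\}$, we have $\partial_{b_l}Z_l=-1+\beta'(0)=0$ when $\|b\|_l=0$, and $\partial_{w_l}Z_l=0$ when $b_l=0$. Later variables enter $Z_l$ only through their squares. Thus $\partial_\zeta Z_I=0$.
\end{proof}

Put $\sigma_j=2^{9j/10}$. Let $\ell_j=2^{j/2}$ if $2^j\le R$, and $\ell_j=\sigma_j$ otherwise. Then
\begin{equation}\label{eq:ell}
2^{j/2}\le\ell_j\le\sigma_j,\qquad\ell_{j+1}\ge\sqrt2\,\ell_j,\qquad\sum_{2^j\le T}2^j/\ell_j\le CN .
\end{equation}

\begin{lemma}[Smoothness]\label{lem:scales}
We have $\|\nabla^k\phi_j\|\le C2^j\ell_j^{-k}$ for $0\le k\le3$, and $\|\sum_{j\ge j_0}\nabla^2\phi_j\|\le C$ for every $j_0$.
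\end{lemma}

\begin{proof}
Let $p_{j,k}=\sum_{|I|=2^j}\|\nabla^kP_I\|$, so that $p_{j,0}=1$. Leibniz's rule and $\chi+\alpha=1$ give
\[
p_{j,k}\le p_{j+1,k}+C\sum_{i<k}p_{j+1,i}\,\sigma_j^{i-k}.
\]
Induction on $k$ and summation of a geometric series give $p_{j,k}\le C\sigma_j^{-k}$.

The height term of a left child is zero. That of a right child $I^+$ is $\sum_{v\in I^-}(h_{v+1}-h_v)$. The nodes $I(v)$ in this sum are distinct and contained in $I$, so their $\sigma$-values sum to at most $|I|\sum_i2^{-i/10}$. Also, $I^-$ contains at most $|I|/R$ multiples of $R$. The height term is thus at most $C|I|$. With \eqref{eq:E}, we get $\|\nabla^kU_I\|\le C2^j\ell_j^{-k}$ for $|I|=2^j$. Leibniz's rule proves the first claim.

In $\nabla^2\phi_j$, all terms other than $\sum_IP_I\nabla^2\tilde E_I$ have total norm at most $C(2^j/(\sigma_j\ell_j)+1/\sigma_j)\le C2^{-2j/5}$. This is summable in $j$. The remaining terms vanish if $2^{j_0}>R$. Otherwise their sum over $j\ge j_0$ telescopes to
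\[
\sum_{|I|=2^{j_0}}P_I\,\nabla^2(E_I-E_B+\tilde E_B),
\]
where $B$ is the block containing $I$. This is bounded by Lemma~\ref{lem:tail} and \eqref{eq:E}.
\end{proof}

\subsection{Optimality of Tangent-Based GALET}

\paragraph{Parameters}
Let $c_1\le200^{-2}$ and $c_2\le1$ be small absolute constants, fixed below. The constants $C$ do not depend on them. The constant $c_0$ is chosen last, so $\mu$ may be taken as small as needed. Put
\[
\nu=2\mu,\qquad\lambda=200\nu\sqrt\epsilon,\qquad D=\lfloor c_2/\nu\rfloor,
\]
and let $N$ be the largest power of two with $T=N^{10}\le c_1/(\nu\epsilon)$. Since $\epsilon\le\nu^{20}$, for small $\nu$ we have
\begin{equation}\label{eq:sizes}
N\ge\nu^{-2},\qquad\lambda\le N^{-5},\qquad DT\ge2^{-11}c_1c_2/(\nu^2\epsilon).
\end{equation}

\paragraph{Variables}
We use scaled coordinates $x=\lambda(s,w,\xi)$ and $y=\lambda(t,\eta)$. Here $s,t$ are scalars and $w$ is as in Appendix~\ref{app:hard}. Each leaf $v$ has a path $\xi_v\in\mathbb R^{3D}$ and a vector $\eta_v\in\mathbb R^{3D-1}$. Define
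\[
(S\xi)_{v,i}=\xi_{v,i}-\xi_{v,i+1},\qquad a_v=D^{-1/2}\sum_{i\le D}\xi_{v,i},\qquad b_v=D^{-1/2}\sum_{i>2D}\xi_{v,i}.
\]
The map $\xi\mapsto(a,b)$ has norm one, and $\|S\|\le2$. Telescoping and the Cauchy--Schwarz inequality give, for all $\xi$ and $\eta$,
\begin{equation}\label{eq:S}
\|a-b\|\le\sqrt2\,D\|S\xi\|,\qquad\|\eta\|\le3D\|S^\top\eta\|.
\end{equation}

\paragraph{The instance}
Call a node \emph{small} if $\sigma_I\le1/(16\nu)$. Put $\tilde w_I=w_I$ for small nodes and $\tilde w_I=\min\{w_I,0\}$ for the others, and let $e=(\tilde w,\eta)$. With $\varrho(\tau)=\tau\chi(\tau^2)$, define
\begin{align*}
\pi&:=R^2\beta(\pi_0/R^2),\qquad\pi_0:=\|\eta\|^2+\sum_{I\text{ small}}\frac{w_I^2}{16\sigma_I},\\
G(\tau,w,\xi,\eta)&:=\sum_j\ell_j\,\varrho(\tau/\ell_j)\,\phi_j(w,a,b)-R\,\varrho(\tau/R)\,\pi-\Theta(\tau).
\end{align*}
Here $\Theta(0)=\Theta'(0)=0$ and $\Theta''(\tau)=C_3R\beta(\tau/R)$, with $C_3$ fixed in the next proof. For $|\tau|\le1$ we have $G=\tau(\phi-\pi)-\Theta$. The objectives are
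\begin{equation}\label{eq:inst}
\begin{aligned}
f&=-\lambda t+\sqrt{1+\lambda^2\|e\|^2},\\
g&=\lambda^2\Bigl[\frac\nu2\bigl(t^2+\|\eta\|^2\bigr)-\langle\eta,S\xi\rangle\Bigr]-\lambda^3G(t-s,w,\xi,\eta).
\end{aligned}
\end{equation}
The UL variable $s$ and the term $\Theta$ will force $|t-s|\le1$ at approximately stationary points. Derivatives of $G,\phi,\pi$ are taken in the scaled coordinates, and those of $f,g$ in $z$.

\begin{lemma}\label{lem:class}
For suitable absolute constants $C_3$, $c_1$ and $L_0$,
\[
\|\nabla^2G\|\le CR,\qquad\|\nabla\phi\|+\|\nabla_\xi\partial_\tau G\|\le CN,\qquad|\partial_\tau^2G|\ge\min\{|\tau|,R\},\qquad\|H-\nu I\|\le C\nu^6,
\]
and \eqref{eq:inst} satisfies (a) and (b) of Theorem~\ref{thm:lower}.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:scales}, the $j$-th summand of $G$ has $k$-th derivative at most $C2^j\ell_j^{1-k}$. By \eqref{eq:ell}, the sum over $j$ has second derivative at most $CN$, and $\|\nabla\phi\|\le CN$.

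We next bound the third derivative of that sum. For a given $\tau$, at most two indices satisfy $1\le|\tau|/\ell_j\le\sqrt2$. Each contributes at most $C2^j/\ell_j^2\le C$. Smaller indices contribute nothing. The larger indices $j\ge j_0$ have $\ell_j>|\tau|$, and their summands locally add up to $\tau\sum_{j\ge j_0}\phi_j$. The third derivative of this function is at most
\[
3\Bigl\|\sum_{j\ge j_0}\nabla^2\phi_j\Bigr\|+C|\tau|\sum_{j\ge j_0}\ell_j^{-1}\le C .
\]

Since $\|\nabla\pi_0\|\le2\sqrt{\pi_0}$, we have $\|\nabla^k\pi\|\le CR^{2-k}$ for $k\le3$. Hence $G_0:=G+\Theta$ satisfies $\|\nabla^2G_0\|\le CR$ and $\|\nabla^3G_0\|\le C$. As $\partial_\tau^2G_0=0$ at $\tau=0$, it follows that $|\partial_\tau^2G_0|\le C'\min\{|\tau|,R\}$ with $C'$ absolute. Take $C_3=C'+1$. This gives the first three bounds, together with $\|\nabla^3G\|\le C$.

The last term of $g$ has Hessian at most $C\lambda R\le C\nu^6$ and third derivative at most $C$. This proves the bound on $H$, the inequality $H\succeq\mu I$, and the Lipschitz bounds for $g$. The gradient of $f$ is a constant unit vector plus $\lambda e/\sqrt{1+\lambda^2\|e\|^2}$. It is therefore $1$-Lipschitz and bounded by $2$.

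Finally, $\phi(0)=V_1(0)=0$, so $c(0)=0$. Since $\Theta'\ge0$, we have $\partial_\tau G\le C(T+R^2)\le CT$. On $\cM$, the $t$-component of $c=0$ gives $\lambda t=\lambda^2\partial_\tau G/\nu\le200^2Cc_1$, which is at most $1$ for small $c_1$. Thus $f^*\ge0=f(0)-1$.
\end{proof}

\begin{lemma}\label{lem:nonstat}
If $c_2$ is small enough, no point with $w_{\rm root}=0$ is $\epsilon$-stationary for \eqref{eq:inst}.
\end{lemma}

\begin{proof}
Suppose that such a point is $\epsilon$-stationary, with multiplier $u=(u_t,u_\eta)$. Let $r=\nabla f-J^\top u$ and $\tau=t-s$. Since $\frac\nu2I\preceq H\preceq2\nu I$, Definition~\ref{def:stat} and \eqref{eq:sizes} give
\begin{equation}\label{eq:tol}
\|r_x\|\le\frac\lambda{200\nu},\qquad\|r_y\|\le\frac{2\sqrt\epsilon}\nu\le\lambda N,\qquad\|c\|\le\sqrt{4\nu\epsilon}\le\frac\lambda\nu .
\end{equation}

\emph{Step 1: the multiplier.} From $Hu=\nabla_2f-r_y$ we get $\|u\|\le C/\nu$, and then $|\nu u_t+1|\le C\nu^5$. Hence $k:=-u_t$ lies in $[1/(2\nu),2/\nu]$, and $\|r_x\|\le\lambda k/100$. The function $G$ has no mixed derivative in $\xi$ and $\eta$, so
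\begin{equation}\label{eq:rxi}
r_\xi=S^\top u_\eta-\lambda k\,\nabla_\xi\partial_\tau G .
\end{equation}
By \eqref{eq:S} and Lemma~\ref{lem:class}, $\|u_\eta\|\le C\lambda N/\nu^2$. The terms of $r$ in which $\nabla^2G$ multiplies $u_\eta$ therefore have norm at most
\[
C\lambda R\|u_\eta\|\le\lambda k\cdot C\lambda N^3/\nu\le\lambda k/100 .
\]
We call these terms the error.

\emph{Step 2: the value of $\tau$.} Up to the error, $r_s=\lambda k\,\partial_\tau^2G$. Hence $|\partial_\tau^2G|\le1/50$, and $|\tau|\le1/50$ by Lemma~\ref{lem:class}. So $G=\tau(\phi-\pi)-\Theta$ near the point.

\emph{Step 3: the penalty.} Let $\omega=1/(k\sqrt{1+\lambda^2\|e\|^2})$. Up to the error,
\[
r_w=\lambda k(\omega\tilde w+\nabla_w\pi-\nabla_w\phi),\qquad r_\eta=\lambda k(\omega\eta+\nabla_\eta\pi)-\nu u_\eta .
\]
Consequently,
\begin{equation}\label{eq:bal}
\|\omega\tilde w+\nabla_w\pi-\nabla_w\phi\|\le1/50,\qquad\|\omega\eta+\nabla_\eta\pi\|\le CN .
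\end{equation}
Each coordinate of $\nabla\pi$ is a nonnegative multiple of the same coordinate of $e$. Since $\|\nabla\phi\|\le CN$, we obtain $\omega\|e\|\le CN$. Equivalently, $\lambda\|e\|/\sqrt{1+\lambda^2\|e\|^2}\le C\lambda kN\le C\nu^7$. It follows that
\[
\nu/3\le\omega\le2\nu,\qquad\|e\|\le CN/\nu\le R .
\]
Thus $\pi_0\le R^2$, so $\pi=\pi_0$ near the point. Now \eqref{eq:bal} gives $\|\eta\|\le CN$.

\emph{Step 4: the ends of the paths.} The $\eta$-component of $c$ is $\lambda(\nu\eta-S\xi)+2\lambda^2\tau\eta$. By \eqref{eq:tol} and \eqref{eq:sizes}, $\|S\xi\|\le1/\nu+C\nu N\le C\nu N$. By \eqref{eq:S}, $\|a-b\|\le Cc_2N$. We fix $c_2$ so that this is at most $2N$.

\emph{Step 5: a contradiction.} Let $F_I=\omega\tilde w_I+\partial_{w_I}\pi$. For a small node, $F_I=\omega w_I+\bar w_I/8$. For any other node, $F_I=\omega\min\{w_I,0\}$. In both cases, the bounds on $\omega$ show that
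\[
\bar w_I<-3\ \Longrightarrow\ F_I\le-1/16,\qquad\qquad\bar w_I\le2\ \Longrightarrow\ F_I\le1/2 .
\]
By \eqref{eq:bal}, $|F_I-\partial_{w_I}\phi|\le1/50$. Since $\partial_{w_I}\phi\ge0$, the first implication gives $\bar w_I\ge-3$ for all $I$. So Lemma~\ref{lem:slope} applies, and the second implication rules out its case (i).

In case (ii), let $d$ equal $D^{-1/2}$ on the coordinates of $\xi_v$ and zero elsewhere. Then $Sd=0$ and $\|d\|=\sqrt3$. By \eqref{eq:rxi}, $|\langle r_\xi,d\rangle|=\lambda k(\partial_{a_v}+\partial_{b_v})\phi\ge\lambda k$. This contradicts $\|r_x\|\le\lambda k/100$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first arrange the coordinates in groups. Group $0$ is $\{s,t\}$. After it we follow the order of Appendix~\ref{app:hard}, where each $w_I$ forms its own group. The pair $a_v,b_v$ is replaced by the list
\[
\xi_{v,1},\ \eta_{v,1},\ \xi_{v,2},\ \dots,\ \eta_{v,3D-1},\ \xi_{v,3D}.
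\]
In this list, the entries up to $\xi_{v,D}$ form one group, which determines $a_v$. The entries from $\xi_{v,2D+1}$ onward form another, which determines $b_v$. Each entry in between is a group by itself. There are more than $2DT$ groups, and the last one is $\{w_{\rm root}\}$.

Let $\cV_p$ be the span of groups $0,\dots,p$. Both $\nabla f$ and $\nabla g$ map $\cV_p$ into $\cV_{p+1}$. For the terms $\phi_j$ this is Lemma~\ref{lem:zero}. The term $\langle\eta,S\xi\rangle$ couples only neighbors in the list. All other terms have zero derivative in any vanishing coordinate outside group $0$. Differentiating within $\cV_p$ also gives $\nabla^2g(z)d\in\cV_{p+1}$ for $z,d\in\cV_p$.

Let $W=\operatorname{diag}(W_1,W_2)$ have orthonormal columns, where $W_1$ has $m$ rows and $W_2$ has $n$ rows. Define
\[
f_W(z)=f(W^\top z),\qquad g_W(z)=g(W^\top z)+\frac\nu2\bigl(\|y\|^2-\|W_2^\top y\|^2\bigr).
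\]
This pair inherits (a) and (b) from Lemma~\ref{lem:class}. Its LL Hessian $H_W$ satisfies $W_2^\top H_W(z)=H(W^\top z)W_2^\top$. Hence the three residuals of $(f,g)$ at $(W^\top z,W_2^\top u)$ are at most those of $(f_W,g_W)$ at $(z,u)$.

Consider an algorithm that makes fewer than $DT$ calls, and treat its output as one more call. We choose $W$ by the resisting-oracle argument of \cite{CDHS}. Fix the columns of group $0$ in advance. When the $p$-th call $(z^p,d^p)$ arrives, choose the columns of group $p$ orthogonal to $z^1,d^1,\dots,z^p,d^p$, and impose the same condition on all later columns. This is possible if $m$ and $n$ exceed the dimensions of \eqref{eq:inst} by $2DT$. Then $W^\top z^p$ and $W^\top d^p$ lie in $\cV_{p-1}$, so the answer depends only on columns that are already chosen. After the output, complete $W$ under the same conditions.

The output $z$ satisfies $W^\top z\in\cV_{DT}$, so its root coordinate is zero. By Lemma~\ref{lem:nonstat}, it is not $\epsilon$-stationary. By \eqref{eq:sizes}, $DT>c_0\kappa^2/\epsilon$ if $c_0$ is small enough.

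For the singular variant, delete the last term of $g_W$. The LL Hessian becomes $W_2HW_2^\top$, which is singular and has all nonzero eigenvalues at least $\mu$. The rest of the argument is unchanged.
\end{proof}

\end{document}
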